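\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{STEP.#1}\ }

\begin{document}

\begin{center}
{\Large\bf Exact controllability at any time for parabolic problems\\[2pt] with one static bilinear control}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the strongly degenerate problem
$$
\left\{\begin{array}{ll}
v_t-(a(x)v_x)_x=\alpha(x)v & \mbox{in } (0,T)\times(-1,1),\\[1ex]
a(x)v_x(t,x)|_{x=\pm1}=0, & v(0,\cdot)=v_0,
\end{array}\right.
$$
where $a\in C^1([-1,1])$ is positive inside the interval and zero at its ends, and the bounded control $\alpha$ does not depend on time. Let $A(x)=\int_0^x ds/a(s)$. We prove that every nonzero nonnegative $v_0\in L^2$ can be steered \emph{exactly}, at every prescribed time, to every positive steady state $v_d$ of the controlled equation if and only if $A\in L^1$ and $(1-|x|)A(x)\log(1-|x|)\to0$ as $|x|\to1$.

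This comes from a general theorem. For a self-adjoint, positivity preserving semigroup with a simple positive ground state, this controllability property is equivalent to intrinsic ultracontractivity. In particular, it holds for the heat equation on bounded Lipschitz domains of any dimension. When it holds, an initial state of arbitrary sign can be steered to $v_d$ at some time if and only if $\int v_0v_d>0$. For bounded, nonzero, nonnegative initial states we also prove exact static controllability, at any time, of the Sellers climate model with Stefan--Boltzmann emission and with Lipschitz coalbedo and insolation bounded away from zero.
\end{abstract}

\section{Introduction}

\subsection*{Motivation}

In the energy balance models of Budyko \cite{Bu} and Sellers \cite{Se}, the surface temperature $v$ of the Earth evolves by diffusion, absorption and emission. After averaging over longitudes, with $x$ the sine of the latitude, a model of Sellers type reads
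\begin{equation}\label{Sellers}
v_t-\big((1-x^2)v_x\big)_x=\alpha v+Q(t,x)\beta(x,v)-\epsilon(x)v^4 .
\end{equation}
Here $v\geq0$ is the absolute temperature, $Q$ the insolation, $\beta$ the coalbedo and $\epsilon$ the emission coefficient. The function $\alpha$ represents an intervention on the radiative balance. It is called \emph{static} if it depends on $x$ only, that is, if it is chosen once and then left alone.

Cannarsa and Floridia \cite{CF} showed, for the linear part of \eqref{Sellers} and for more general degenerate diffusions, that a static control brings any nonzero nonnegative state close to any nonnegative target. Their steering time tends to infinity as the error tends to zero. We ask which profiles a static control produces exactly, and how soon.

If $\alpha$ may depend freely on $(t,x)$, two smooth positive states are easy to connect: one draws a path between them and solves the equation for $\alpha$. A static control leaves no such freedom. There is one unknown function of $x$ for one prescribed function of $x$, and the problem is to find the range of a nonlinear, nonlocal map.

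\subsection*{Problem formulation}

Our model problem is
\begin{equation}\label{P}
\left\{\begin{array}{ll}
v_t-(a(x)v_x)_x=\alpha v & \mbox{in } (0,T)\times(-1,1),\\[1ex]
a(x)v_x(t,x)|_{x=\pm1}=0 & t\in(0,T),\\[1ex]
v(0,x)=v_0(x) & x\in(-1,1),
\end{array}\right.
\end{equation}
with $a\in C^1([-1,1])$, $a>0$ in $(-1,1)$ and $a(\pm1)=0$. We set $A(x)=\int_0^x ds/a(s)$. The condition $A\in L^1(-1,1)$ of \cite{CF} is not assumed in advance.

We treat \eqref{P} as a case of the system
\begin{equation}\label{abs}
v'=A_0v+\alpha v,\qquad v(0)=v_0
\end{equation}
in the real space $L^2(X,m)$, where $m$ is a $\sigma$-finite measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product. The standing assumptions are:
\begin{enumerate}
\item[(H1)] $A_0$ is self-adjoint, $A_0\leq0$, and $e^{tA_0}$ preserves nonnegativity;
\item[(H2)] $\ker A_0=\R\omega$, where $\omega>0$ a.e.\ and $\|\omega\|=1$.
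\end{enumerate}
Placing the top eigenvalue at $0$ is only a normalization, since constants can be absorbed in $\alpha$. Solutions are mild solutions, and inequalities between functions hold almost everywhere. For \eqref{P} we have $A_0v=(av_x)_x$ and $\omega$ is constant.

The targets are the positive steady states of the controlled equation:
$$
\cS=\big\{v_d\in D(A_0):\ v_d>0,\ \ A_0v_d/v_d\in L^\infty(X)\big\}.
$$
The control that keeps $v_d\in\cS$ at rest is
$$
\alpha_*=-A_0v_d/v_d .
$$
For \eqref{P}, the set $\cS$ contains every function of $C^2([-1,1])$ that is positive on $[-1,1]$.

\begin{definition}
System \eqref{abs} is \emph{statically exactly controllable} if, for every $T>0$, every nonzero $v_0\geq0$ in $L^2(X,m)$ and every $v_d\in\cS$, there is $\alpha\in L^\infty(X)$ such that $v(T)=v_d$.
\end{definition}

Following Davies and Simon \cite{DS}, we call $e^{tA_0}$ \emph{intrinsically ultracontractive} if for every $t>0$ there is $C_t$ such that
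\begin{equation}\tag{IU}
|e^{tA_0}w|\leq C_t\|w\|\,\omega\qquad\mbox{for all } w\in L^2(X,m).
\end{equation}

\subsection*{Main results}

The first theorem says that this property of the uncontrolled equation decides the control problem.

\begin{theorem}\label{T1}
Under {\rm(H1)} and {\rm(H2)}, the following are equivalent.
\begin{enumerate}
\item[(a)] Property {\rm(IU)} holds.
\item[(b)] System \eqref{abs} is statically exactly controllable.
\item[(c)] For every $T>0$, every nonzero $v_0\geq0$ can be steered to $\omega$ at time $T$ by some $\alpha\in L^\infty((0,T)\times X)$.
\end{enumerate}
In this case, for every $T>0$ and every nonzero $v_0\geq0$,
\begin{equation}\label{range}
\big\{e^{T(A_0+\alpha)}v_0:\ \alpha\in L^\infty(X)\big\}=\cS .
\end{equation}
\end{theorem}

Thus the reachable set depends neither on the time nor on the initial state. The theorem applies, in every dimension, to the Laplace--Beltrami operator of a closed connected manifold and to the Dirichlet or Neumann Laplacian of a bounded Lipschitz domain \cite{Da,DS}. It also applies to the fractional Dirichlet Laplacian of a bounded open set \cite{Ku}. For the degenerate problem the criterion is explicit.

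\begin{theorem}\label{T2}
Problem \eqref{P} is statically exactly controllable if and only if
\begin{equation}\label{crit}
A\in L^1(-1,1)\qquad\mbox{and}\qquad\lim_{|x|\to1}(1-|x|)\,A(x)\log(1-|x|)=0 .
\end{equation}
In this case, the states reached by static controls from any nonzero $v_0\geq0$, at any time $T>0$, are precisely the $v_d\in D(A_0)$ with $\inf v_d>0$ and $(av_d')'\in L^\infty(-1,1)$.
\end{theorem}

\begin{remark}
Since $A$ is monotone, \eqref{crit} holds whenever $A\in L^p(-1,1)$ for some $p>1$. For $a(x)=(1-x^2)^K$ with $K\geq1$, it holds exactly when $K<2$. The second condition in \eqref{crit} does not follow from the first; an example is given at the end of Section 2.
\end{remark}

Next we allow $v_0$ to change sign, and we locate the controls. If $\langle v_0,v_d\rangle>0$, let
$$
k_T=\frac1T\log\frac{\|v_d\|^2}{\langle v_0,v_d\rangle}.
$$
The approximate control of \cite{CF} is $\alpha_*+k_T$.

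\begin{theorem}\label{T3}
Assume {\rm(H1)}, {\rm(H2)} and {\rm(IU)}, and let $v_d\in\cS$.
\begin{enumerate}
\item[(i)] A state $v_0\in L^2(X,m)$ can be steered to $v_d$ at some time by a static control if and only if $\langle v_0,v_d\rangle>0$. It can then be steered to $v_d$ at every sufficiently large time.
\item[(ii)] If $v_0\geq0$, $v_0\neq0$ and $T>0$, every static control steering $v_0$ to $v_d$ at time $T$ satisfies
\begin{equation}\label{cost}
\|\alpha-\alpha_*-k_T\|_\infty\leq\frac{30}{T}\,b\Big(\frac T{60}\Big).
\end{equation}
The function $b$, defined in Lemma \ref{kernel}, depends only on $A_0$ and $v_d$ and decays exponentially at infinity.
\item[(iii)] There is $T_0$, depending only on $A_0$ and $v_d$, such that the control in {\rm(ii)} is unique for $T\geq T_0$.
\end{enumerate}
\end{theorem}

Finally, we consider the semilinear equation
\begin{equation}\label{semi}
v'=A_0v+\alpha v+f(t,x,v)-r(x,v),\qquad v(0)=v_0 .
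\end{equation}
The functions $f$ and $r$ are measurable in $x$. We assume that there are $\kappa,p\geq1$ such that, for $t,\tau\in[0,T]$, $x\in X$ and $v,w\geq0$,
\begin{enumerate}
\item[(F1)] $|f(t,x,v)-f(t,x,w)|\leq\kappa|v-w|$ and $0\leq f(t,x,0)\leq\kappa\,\omega(x)$;
\item[(F2)] $|f(t,x,v)-f(\tau,x,v)|\leq\kappa|t-\tau|\,\big(v+f(t,x,0)\big)$;
\item[(F3)] $r(x,\cdot)\in C^1([0,\infty))$, $\ 0\leq r\leq v\,r_v$ and $r_v\leq\kappa(1+v^p)$.
\end{enumerate}

\begin{theorem}\label{T4}
Let $T>0$, and assume {\rm(H1)}, {\rm(H2)}, {\rm(IU)}, {\rm(F1)--(F3)} and $\omega\in L^\infty(X)$. Let $v_0\neq0$ satisfy $0\leq v_0\leq C\omega$ for some $C$. Then, for each $\alpha\in L^\infty(X)$, problem \eqref{semi} has a unique nonnegative solution with $v/\omega$ bounded, and
$$
\{v(T):\ \alpha\in L^\infty(X)\}=\cS .
$$
\end{theorem}

\begin{remark}
Theorem \ref{T4} covers \eqref{Sellers}, and the same model on the sphere, if $Q$ and $\beta$ lie between positive constants, $Q$ is Lipschitz in $t$ and $\beta$ is Lipschitz in $v$ (uniformly in $x$), and $\epsilon\geq0$ is bounded. It does not cover Budyko's discontinuous coalbedo. In all our results the control acts on the whole of $X$. Uniqueness, and controllability from sign-changing states, are proved only for the linear equation and for large $T$.
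\end{remark}

\subsection*{Mathematical motivation}

Khapalov \cite{K} obtained approximate controllability in large time by choosing the control so that the target is the first eigenfunction. This idea was carried over to \eqref{P} in \cite{CF}, where the condition $\langle v_0,v_d\rangle>0$ was shown to suffice for approximate steering, and to semilinear degenerate equations in \cite{F1}. Floridia \cite{F2} later proved approximate controllability at any time with two successive static controls. Ouzahra \cite{O} used one static control over a short time that depends on the error. Approximate steering between sign-changing states is treated in \cite{CFK,FNT}. Exact results are known for a different class of bilinear controls, made of finitely many functions of time, and for special targets such as eigensolutions \cite{ACU,DPU}.

Exact static controllability is also the existence part of a classical inverse problem: to find a potential from the initial and final states. Isakov \cite{I} proved uniqueness and conditional existence results, Prilepko and Kostin \cite{PK} proved uniqueness under inequalities on the data, and Choulli and Yamamoto \cite{CY} proved generic well-posedness. The recent study \cite{ZZZ}, which surveys the subject, assumes conditions that force $v_t\geq0$. Theorem \ref{T1} needs no monotonicity, smallness or genericity. To our knowledge, \eqref{range} is new even for the heat equation.

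Our fixed point map is a normalized version of the one used in \cite{I,ZZZ}. Its contraction in large time, which we use for Theorem \ref{T3}, is in the spirit of \cite{Tr,ZZZ}. At an arbitrary time the difficulty is to bound $v_t/v$ in terms of the unknown control. Parabolic smoothing gives a bound that is exponential in $\|\alpha\|_\infty$. Lemma \ref{key} shows that, once the top eigenvalue is subtracted, the bound is linear in $\|\alpha\|_\infty$ with an \emph{arbitrarily small} coefficient.

This estimate is in the spirit of Li and Yau \cite{LY}, but it uses neither curvature nor derivatives of the potential. Its closest relatives are Sa\u{g}lam's entropy proof \cite{Sa} of the Blakley--Dixon inequality, which gives a one-sided bound of this kind for powers of symmetric nonnegative matrices, and the comparison between the conserved energy of a Schr\"odinger bridge and its entropy in Conforti and Tamanini \cite{CT}. Bridges are also used to estimate time derivatives of heat kernels in \cite{LYD}. We give a direct proof, which extends to \eqref{semi}.

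In \eqref{crit}, the first condition says that $\pm1$ are entrance boundaries in Feller's sense. The second is a vanishing form of the Bobkov--G\"otze criterion \cite{BG} for logarithmic Sobolev inequalities. See \cite{To} for earlier work on (IU) in one dimension.

\section{Preliminaries}

\subsection*{Comparison}

Let $|\alpha(t,x)|\leq M$ and $v_0\geq0$. Writing $\alpha=(\alpha+M)-M$ and expanding in the Duhamel series, we see that the solution of \eqref{abs} satisfies
\begin{equation}\label{comp}
e^{-Mt}e^{tA_0}v_0\leq v(t)\leq e^{Mt}e^{tA_0}v_0 .
\end{equation}
The same series shows that $v$ increases with $\alpha$, and that a nonnegative source gives a nonnegative contribution. Hence sub- and supersolutions can be compared when the reaction is Lipschitz, because their difference solves a linear equation with bounded potential and a source of one sign. These facts hold for all the positivity preserving semigroups below.

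\subsection*{Division by the target}

Fix $v_d\in\cS$ and define
$$
d\mu=\frac{v_d^2}{\|v_d\|^2}\,dm,\qquad Lu=\frac1{v_d}(A_0+\alpha_*)(v_du),\qquad P_t=e^{tL}.
$$
Then $\mu$ is a probability measure and $L$ is self-adjoint in $L^2(\mu)$. The semigroup $P_t$ preserves nonnegativity and $P_t1=1$, so it is a contraction in every $L^p(\mu)$. We denote the scalar product of $L^2(\mu)$ by $(\cdot,\cdot)$.

\begin{lemma}\label{kernel}
Assume {\rm(IU)}. Then $v_d/\omega$ lies between two positive constants. For $t>0$, the operator $P_t$ is compact from $L^2(\mu)$ to $L^\infty$ and has a symmetric kernel $p_t$ with respect to $\mu$ such that
$$
b(t):=\|\log p_t\|_{L^\infty(X\times X)}<\infty .
$$
Moreover, $\ker L$ consists of the constants, the rest of the spectrum lies in $(-\infty,-\gamma]$ for some $\gamma>0$, and $b(t)\leq Ce^{-\gamma t}$ for $t\geq1$.
\end{lemma}

\begin{proof}
This is essentially in \cite{DS}; we recall the argument. First let $v_d=\omega$. By (IU) and duality, $P_t$ is bounded from $L^1(\mu)$ to $L^\infty$. So it has a bounded kernel and is compact in $L^2(\mu)$. The closure $\mathcal K$ in $L^2(\mu)$ of $\{P_tg:\ g\geq0,\ \int g\,d\mu=1\}$ is therefore a compact set of nonzero nonnegative functions. By (H2) and \cite[Theorem XIII.44]{RS}, $(P_tg_1,g_2)>0$ for all nonzero $g_1,g_2\geq0$. This quantity has a positive minimum on $\mathcal K\times\mathcal K$, which is a lower bound for $p_{3t}$.

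For general $v_d$, apply \eqref{comp} to $v_d=e^{A_0+\alpha_*}v_d$. This shows that $v_d/\omega$ lies between two positive constants. By \eqref{comp} again, the ratio of the kernels associated with $v_d$ and with $\omega$ lies between $e^{-C(1+t)}$ and $e^{C(1+t)}$. So $b(t)<\infty$, and $P_t=P_{t/2}P_{t/2}$ is compact from $L^2(\mu)$ to $L^\infty$.

Since $p_t>0$, the eigenvalue $0$ of $L$ is simple, and compactness gives the gap $\gamma$. It follows that $|p_t-1|\leq Ce^{-\gamma t}$ for $t\geq1$. Finally, $b$ is nonincreasing because $P_t1=1$, and the last assertion follows.
\end{proof}

Still assuming (IU), we associate with each $q\in L^\infty(X)$ the notation
$$
H=L+q,\qquad M=\|q\|_\infty,\qquad\lambda=\max\sigma(H),\qquad S_t=e^{t(H-\lambda)} .
$$
Then $|\lambda|\leq M$, and $S_t$ is a contraction in $L^2(\mu)$. It has a symmetric kernel lying between $e^{-2Mt}p_t$ and $e^{2Mt}p_t$. By the Perron--Frobenius theorem, $\lambda$ has an eigenfunction $\varphi\geq0$, which we normalize by $\int\varphi\,d\mu=1$.

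\begin{lemma}\label{rough}
Let $s>0$ and $N\geq2Ms+b(s)$. Then $S_t1\leq e^{2N}$ for all $t\geq0$. If $g\geq0$ and $\int g\,d\mu=1$, then
\begin{equation}\label{3N}
e^{-3N}\leq S_tg\leq e^{3N}\qquad\mbox{for all } t\geq s .
\end{equation}
\end{lemma}

\begin{proof}
The kernel bounds give $e^{-N}\leq S_sg\leq e^N$. Taking $g=\varphi$ we find $e^{-N}\leq\varphi\leq e^N$, and so $e^{-N}\varphi\leq1\leq e^N\varphi$. Since $S_t\varphi=\varphi$, we obtain $e^{-2N}\leq S_t1\leq e^{2N}$. Now write $S_tg=S_{t-s}S_sg$.
\end{proof}

\subsection*{Ultracontractivity in weighted Sobolev spaces}

Let $H^1_a$ be the space of locally absolutely continuous $u\in L^2(-1,1)$ with $\sqrt a\,u'\in L^2(-1,1)$, normed by $\|u\|_{H^1_a}^2=\|u\|^2+\|\sqrt a\,u'\|^2$. For problem \eqref{P}, $-A_0$ is the operator associated with the Dirichlet form $\int au'w'\,dx$ on $H^1_a$. It satisfies (H1) and (H2). Every $u\in D(A_0)$ has $au'\in H^1(-1,1)$ and $(au')(\pm1)=0$.

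\begin{lemma}\label{oneD}
For problem \eqref{P}, property {\rm(IU)} is equivalent to \eqref{crit}.
\end{lemma}

\begin{proof}
The two ends are treated alike, so we work near $-1$. We use the variable $\sigma=1+x\in(0,1]$, regard $a$ as a function of $\sigma$, and set
$$
Z(\sigma)=|A(\sigma-1)|=\int_\sigma^1\frac{d\tau}{a(\tau)} .
$$

\step1 Assume \eqref{crit}. For $u\in H^1_a$ we have $|u(x)-u(0)|\leq|A(x)|^{1/2}\|\sqrt a\,u'\|$. Hence, as in \cite{CF},
\begin{equation}\label{point}
u(x)^2\leq C(1+|A(x)|)\,\|u\|^2_{H^1_a} .
\end{equation}
By Bessel's inequality, every orthonormal system $(e_k)$ of $H^1_a$ satisfies $\sum e_k(x)^2\leq C(1+|A(x)|)$. Integrating, we see that the embedding of $H^1_a$ in $L^2$ is Hilbert--Schmidt. So $-A_0$ has an orthonormal basis of eigenfunctions $\psi_k$, with eigenvalues $\nu_k$ such that $\sum(1+\nu_k)^{-1}<\infty$. Property (IU) will follow from the eigenfunction expansion once we prove that, for every $\varepsilon>0$,
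\begin{equation}\label{eig}
\|\psi_k\|_\infty\leq e^{5\varepsilon\nu_k}\qquad\mbox{for all large } k .
\end{equation}

\step2 Write $\psi=\psi_k$, $\nu=\nu_k$ and $\ell=e^{-\varepsilon\nu}$. By \eqref{crit}, for large $k$,
$$
16\nu\,\sigma Z(\sigma)\leq1\quad(0<\sigma\leq\ell),\qquad\int_0^\ell\frac{\tau\,d\tau}{a(\tau)}\leq\int_0^\ell Z\,d\tau\leq\varepsilon .
$$
For $0<\sigma\leq\ell$ define
$$
W(\sigma)=2\nu\sigma+16\nu^2\int_0^\sigma\frac{\tau^2\,d\tau}{a(\tau)},\qquad\zeta(\sigma)=\exp\int_\sigma^\ell\frac Wa\,d\tau .
$$
Since $\int_0^\sigma\tau^2a^{-1}d\tau\leq\int_0^\sigma2\tau Z\,d\tau\leq\sigma/(8\nu)$, we have $W\leq4\nu\sigma$. Consequently $W'\geq2\nu+W^2/a$ and $1\leq\zeta\leq e^{4\varepsilon\nu}$. Also, $-a\zeta'=W\zeta$ vanishes at $0$, and $(W\zeta)'\geq2\nu\zeta$. Two integrations give
$$
2\nu\,\mathcal G\zeta\leq\zeta,\qquad\mbox{where}\quad\mathcal Gg(\sigma)=\int_\sigma^\ell\frac1{a(\tau)}\Big(\int_0^\tau g\Big)d\tau .
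$$
The kernel of $\mathcal G$ is $Z(\max\{\sigma,\tau\})-Z(\ell)$, which is symmetric and nonnegative. By Schur's test, $\nu\mathcal G$ has norm at most $1/2$ in $L^2(0,\ell)$.

The eigenvalue equation and the boundary condition give $\psi=\psi(\ell)+\nu\mathcal G\psi$. Hence, on $(0,\ell)$,
$$
|\psi|=|\psi(\ell)|\sum_{n\geq0}(\nu\mathcal G)^n1\leq2|\psi(\ell)|\,\zeta\leq2e^{4\varepsilon\nu}|\psi(\ell)| .
$$
On $[\ell,1]$, inequality \eqref{point} gives $\psi^2\leq C(1+Z(\ell))(1+\nu)\leq C(1+\nu)e^{\varepsilon\nu}$. This proves \eqref{eig}.

\step3 Conversely, assume (IU). The identity $u=e^{A_0}u-\int_0^1e^{tA_0}A_0u\,dt$ shows that
\begin{equation}\label{bdd}
u\in D(A_0),\quad A_0u\in L^\infty\qquad\Longrightarrow\qquad u\in L^\infty .
\end{equation}
By the spectral gap, there is $u\in D(A_0)$ with $-A_0u=\operatorname{sign}x$. Then $au'=1-|x|$. Since $u$ is bounded,
$$
\int_{-1}^1|A|\,dx=\int_{-1}^1\frac{1-|x|}{a}\,dx<\infty .
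$$
In particular, $\theta:=\sigma Z(\sigma)\leq\int_0^\sigma Z\,d\tau$ tends to $0$ with $\sigma$.

Fix $\sigma\in(0,1)$. Let $g=\min\{1,|A|/Z(\sigma)\}$ on $(-1,0)$ and $g=0$ on $[0,1)$. Then $g=1$ on an interval of length $\sigma$, and
$$
\|\sqrt a\,g'\|^2=\frac\sigma\theta,\qquad\|g\|^2\leq\|A\|_{L^1}\frac\sigma\theta .
$$
Split $g=g_1+g_2$, where $g_1$ is the spectral part of $g$ on which $-A_0\leq4/\theta$. Then $\|g_2\|^2\leq\sigma/4$, which forces $\|g_1\|_\infty\geq1/2$. On the other hand, (IU) gives $\|g_1\|_\infty\leq C_te^{4t/\theta}\|g\|$ for each $t>0$. Since $1/\theta\leq t^{-1}e^{t/\theta}$, we obtain $1\leq C_t'\,\sigma e^{9t/\theta}$. Thus $\limsup_{\sigma\to0}\theta\log(1/\sigma)\leq9t$, and $t$ is arbitrary.
\end{proof}

\begin{remark}
Start from $a=(1-x^2)^{3/2}$ and let $\sigma_n=e^{-n^3}$. Take $\chi\in C_c^\infty(1,2)$ with $0\leq\chi\leq1$ and $\chi=1$ on an interval. On $\{\sigma_n<\sigma<2\sigma_n\}$ multiply $a$ by $1-\delta_n\chi(\sigma/\sigma_n)$, with $\delta_n\in(0,1)$ chosen so that the integral of $1/a$ there increases by $1/(n^2\sigma_n)$. The new coefficient is still $C^1$. The norm $\|A\|_{L^1}$ increases by at most $\sum2/n^2$, but $\sigma_nZ(\sigma_n)\log(1/\sigma_n)\geq n$. So the assumptions of \cite{CF} hold and \eqref{crit} fails.
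\end{remark}

\section{Auxiliary lemmas and proofs of the main results}

In the next two lemmas we assume (IU), fix $v_d\in\cS$ and $q\in L^\infty(X)$, and use the notation of Section 2.

\begin{lemma}\label{entropy}
Let $u,g\in D(L)$ lie between positive constants. Then
$$
I(u,g):=\int(gLu-uLg)\log\frac gu\,d\mu\ \geq\ 4\max\big\{0,\,((H-\lambda)u,g)\big\}.
$$
\end{lemma}

\begin{proof}
The potential cancels in $gHu-uHg$. Therefore $I(u,g)=\lim_{t\downarrow0}I_t/t$, where
$$
I_t=\int(gS_tu-uS_tg)\log\frac gu\,d\mu .
$$
Let $S_t(x,y)$ be the kernel of $S_t$, and put $\xi=g(x)u(y)$, $\eta=u(x)g(y)$. By symmetry,
$$
I_t=\frac12\iint S_t(x,y)\,(\xi-\eta)\log\frac\xi\eta\,d\mu(x)\,d\mu(y)\geq0 .
$$
The Cauchy--Schwarz inequality, applied to $\int_\eta^\xi z^{-1/2}dz$, gives $(\xi-\eta)\log(\xi/\eta)\geq4(\sqrt\xi-\sqrt\eta)^2$. As $S_t$ is a contraction in $L^2(\mu)$,
$$
I_t\geq4(S_tu,g)-4(S_t\sqrt{ug},\sqrt{ug})\geq4(S_tu-u,g).
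$$
Divide by $t$ and let $t\downarrow0$.
\end{proof}

The following estimate is the main tool. Notice that $s$ can be taken as small as we wish.

\begin{lemma}\label{key}
Let $u_0\in L^2(\mu)$ be nonnegative and let $0<s\leq T/4$. Then
$$
|(H-\lambda)S_Tu_0|\leq\frac{12\,(2Ms+b(s))}{T}\,S_Tu_0 .
$$
\end{lemma}

\begin{proof}
We may assume $\int u_0\,d\mu=1$. Let $N=2Ms+b(s)$, and take a nonnegative $g_0\in L^2(\mu)$ with $\int g_0\,d\mu=1$. For $s\leq t\leq T-s$ set
$$
u(t)=S_tu_0,\qquad g(t)=S_{T-t}g_0,\qquad\Psi(t)=\int ug\log\frac gu\,d\mu .
$$
The two quantities
$$
F=(u,g)=(S_Tu_0,g_0),\qquad E=((H-\lambda)u,g)=((H-\lambda)S_Tu_0,g_0)
$$
do not depend on $t$. By \eqref{3N}, $|\log(g/u)|\leq6N$, and so $|\Psi|\leq6NF$.

The functions $u,g$ are $C^1$ with values in $L^2(\mu)$ and lie between positive constants. We may therefore differentiate $\Psi$. By Lemma \ref{entropy},
\begin{align*}
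\Psi'&=\int(u'g+ug')\log\frac gu\,d\mu+(u,g')-(u',g)\\
&=I(u,g)-2E\ \geq\ 4E^+-2E=2|E| .
\end{align*}
The interval $[s,T-s]$ has length at least $T/2$, so integration gives $T|E|\leq12NF$. Since $g_0$ is arbitrary, the pointwise inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\step1 Assume (a). Fix $T>0$, $v_d\in\cS$ and a nonzero $v_0\geq0$. We look for a control of the form $\alpha=\alpha_*+k_T+q$. Then $v(T)=v_d\,e^{TH}u_0$, where
\begin{equation}\label{u0}
u_0=\frac{\|v_d\|^2}{\langle v_0,v_d\rangle}\,\frac{v_0}{v_d},\qquad\int u_0\,d\mu=1 .
\end{equation}
We must find $q$ such that the positive function $U=e^{TH}u_0$ equals $1$. Define
\begin{equation}\label{K}
K(q)=\frac{HU}U-\frac1T\log\int U\,d\mu .
\end{equation}
We claim that
\begin{equation}\label{fix}
K(q)=q\quad\Longleftrightarrow\quad U=1 .
\end{equation}
If $U=1$, then $K(q)=H1=q$. If $K(q)=q$, then $LU=\delta U$ with $\delta=T^{-1}\log\int U\,d\mu$. Since $\int LU\,d\mu=0$, we get $\delta=0$. So $U\in\ker L$ and $\int U\,d\mu=1$, which means $U=1$.

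\step2 Substituting $U=e^{\lambda T}S_Tu_0$ in \eqref{K}, we see that $\lambda$ cancels:
\begin{equation}\label{K2}
K(q)=\frac{(H-\lambda)S_Tu_0}{S_Tu_0}-\frac1T\log\int S_Tu_0\,d\mu .
\end{equation}
By Lemma \ref{key} and \eqref{3N}, $\|K(q)\|_\infty\leq15(2Ms+b(s))/T$ for $0<s\leq T/4$. With $s=T/60$ this becomes
\begin{equation}\label{half}
\|K(q)\|_\infty\leq\frac12\|q\|_\infty+\frac{15}T\,b\Big(\frac T{60}\Big)\qquad\mbox{for all } q\in L^\infty(X).
\end{equation}
Hence $K$ maps the closed ball of $L^\infty(X)$ of radius $30\,T^{-1}b(T/60)$ into itself.

\step3 We show that $K$ is continuous and compact in $L^\infty(X)$. Let $q$ range over a bounded set, and let $0<\varepsilon\leq T/2$. Both $U$ and $HU$ have the form $e^{\varepsilon H}w$, with $w=H^je^{(T-\varepsilon)H}u_0$ and $j=0$ or $1$. By the spectral theorem and the kernel bounds, $w$ is bounded in $L^\infty$ uniformly in $q$ and $\varepsilon$. The Duhamel series gives
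$$
\|e^{\varepsilon H}w-P_\varepsilon w\|_\infty\leq(e^{\varepsilon M}-1)\|w\|_\infty .
$$
Since $P_\varepsilon$ is compact in $L^\infty$, the functions $U$ and $HU$ range over a precompact subset of $L^\infty$. They depend continuously on $q$ in $L^2(\mu)$, by norm resolvent continuity, and hence also in $L^\infty$. Moreover, $U$ has a uniform positive lower bound. So $K$ is continuous and compact.

Schauder's theorem now gives a fixed point of $K$, and (b) follows from \eqref{fix}. For the other inclusion in \eqref{range}, apply Lemmas \ref{rough} and \ref{key} with $v_d=\omega$ and $q=\alpha$. They give $v(T)>0$ and $|A_0v(T)|\leq Cv(T)$.

\step4 Since $\omega\in\cS$, (b) implies (c). Assume (c) and fix $T>0$. By \eqref{comp}, $\omega^{-1}e^{TA_0}v_0$ is bounded for every $v_0\geq0$, and so for every $v_0\in L^2(X,m)$. The closed graph theorem gives (IU).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
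The equivalence follows from Theorem \ref{T1} and Lemma \ref{oneD}. Assume \eqref{crit}. If $v_d\in\cS$, then $v_d$ lies between positive constants by Lemma \ref{kernel}, so $A_0v_d$ is bounded. Conversely, $\inf v_d>0$ and $A_0v_d\in L^\infty$ imply $v_d\in\cS$. Now use \eqref{range}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\step1 If $v_d=e^{T(A_0+\alpha)}v_0$, then
$$
\langle v_0,v_d\rangle=\|e^{T(A_0+\alpha)/2}v_0\|^2>0 .
$$
This is the necessity in (i). Statement (ii) follows from \eqref{fix} and \eqref{half}.

\step2 Let $\langle v_0,v_d\rangle>0$, define $u_0$ by \eqref{u0}, and put $B=\int|u_0|\,d\mu$. We allow $q$ to be complex, with $\|q\|_\infty<\rho\leq\gamma/8$. In this proof, $C$ depends only on $L$.

Whenever $d=\operatorname{dist}(z,\sigma(L))>\rho$, the resolvent $(z-H)^{-1}$ exists in $L^2(\mu)$ and has norm at most $(d-\rho)^{-1}$. So $H$ has exactly one eigenvalue $\lambda$ in $\{|z|<\gamma/2\}$. It is simple, $|\lambda|\leq\rho$, and for real $q$ it is the top eigenvalue. Both $\lambda$ and its Riesz projection $\Pi_q$ are holomorphic in $q$. We keep the notation $S_t=e^{t(H-\lambda)}$. Integrating the resolvent over $|z|=\gamma/2$, and over the curve at distance $\gamma/4$ from $(-\infty,-\gamma]$, we get
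$$
\|\Pi_q-\Pi_0\|\leq C\rho,\qquad\|S_t-\Pi_q\|+\|(H-\lambda)S_t\|\leq Ce^{-\gamma t/2}\qquad(t\geq1)
$$
in the operator norm of $L^2(\mu)$.

The Duhamel series gives $|(S_1-P_1)w|\leq(e^{2\rho}-1)P_1|w|$. Also, $\Pi_q=S_1\Pi_qS_1$ and $S_t=S_1S_{t-2}S_1$. Hence, for $t\geq3$, the same estimates hold for the operator norm from $L^1(\mu)$ to $L^\infty$. Since $\Pi_0u_0=1$, for $T\geq3$ we obtain
$$
\|S_Tu_0-1\|_\infty\leq CB(\rho+e^{-\gamma T/2}),\qquad\|(H-\lambda)S_Tu_0\|_\infty\leq CBe^{-\gamma T/2}.
$$

\step3 Fix $\rho$ so that $CB\rho\leq1/4$. For $T$ large, depending only on $L$ and $B$, we have $|S_Tu_0-1|\leq1/2$. Then \eqref{K2}, with the principal logarithm, defines a holomorphic map from $\{\|q\|_\infty<\rho\}$ to $L^\infty$. Enlarging $T$ if necessary,
$$
\|K(q)\|_\infty\leq2CBe^{-\gamma T/2}+1/T\leq\rho/4 .
$$
By Cauchy's estimate, the derivative of $K$ has norm at most $1/2$ for $\|q\|_\infty\leq\rho/2$. So $K$ is a contraction of the real closed ball of radius $\rho/2$, and has exactly one fixed point there. As $U>0$ on this ball, \eqref{fix} still applies. This proves (i).

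If $v_0\geq0$, then $B=1$. By (ii), for $T$ large every fixed point lies in this ball. This proves (iii).
\end{proof}

\begin{remark}
On a closed connected manifold, the two-sided Gaussian bounds \cite{Da,LY} give $b(t)\leq C/t$ for $t\leq1$. The same holds for $a(x)=1-x^2$, by averaging the heat kernel of the sphere over longitudes. In these cases \eqref{cost} gives $\|\alpha\|_\infty=O(T^{-2})$ as $T\to0$.

This order is optimal, even among time-dependent controls. Indeed, if $v_0$ vanishes on an open set, then \eqref{comp} and the Gaussian upper bound give $v_d\leq Ce^{T\|\alpha\|_\infty-c/T}$ on a smaller open set.
\end{remark}

For the semilinear equation, the quantities $F$ and $E$ of Lemma \ref{key} are no longer conserved. We recover enough of this structure by letting $g$ solve the adjoint of the \emph{linearized} equation.

\begin{proof}[Proof of Theorem \ref{T4}]
Fix $v_d\in\cS$ and put $u=v/v_d$, $\alpha=\alpha_*+q$. The functions $f(t,x,v_du)/v_d$ and $r(x,v_du)/v_d$ satisfy (F1)--(F3) with $1$ in place of $\omega$ and a larger $\kappa$. We multiply them by a parameter $\theta\in[0,1]$, which preserves these conditions, and again call the results $f$ and $r$. The problem becomes
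\begin{equation}\label{ueq}
u'=Hu+G(t,u),\qquad G=f-r,\qquad u(0)=u_0:=v_0/v_d\in L^\infty ,
\end{equation}
and $\theta=1$ corresponds to \eqref{semi}. We write $h=f(t,x,0)\geq0$.

\step1 \emph{Well-posedness and regularity.} In this step, bounds are uniform for $\theta\in[0,1]$ and $q$ in a bounded set.

We have $G(t,0)\geq0$ and $G\leq\kappa(1+u)$. Truncation and comparison therefore give a unique bounded nonnegative solution of \eqref{ueq}. Along it $G\geq-Cu$, so $u(t)\geq e^{-Ct}P_tu_0$. Thus $u$ has a positive lower bound on compact subintervals of $(0,T]$.

The forcing term is bounded and is Lipschitz in $(t,u)$. By the regularity theory for analytic semigroups \cite[Section 4.3]{Pa},
$$
u\in C^1((0,T];L^2(\mu))\cap C((0,T];D(L)).
$$
The spectral theorem also gives the usual bound $\int_0^Tt\,\|u'\|^2_{L^2(\mu)}dt\leq C$. A time difference quotient $w$ of $u$ solves $w'=Lw+k$ with $|k|\leq C(|w|+1)$. Comparing and passing to the limit,
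$$
|u'(t)|\leq C\big(P_{t-\tau}|u'(\tau)|+1\big),\qquad0<\tau<t\leq T .
$$
It follows that $u'$ is bounded in $L^\infty$ on compact subintervals of $(0,T]$. In particular, $Lu(T)$ is bounded and $v(T)\in\cS$.

The function $t\mapsto G(t,u(t))$ is now locally Lipschitz, and (F1), (F2) give $|\frac d{dt}f(t,u)|\leq\kappa(|u'|+u+h)$. Write $\frac d{dt}f(t,u)=\vartheta\,(|u'|+u+h)$ with $|\vartheta|\leq\kappa$, and set
$$
c=\vartheta\operatorname{sign}u'-r_u(u),\qquad\eta=\vartheta\,(u+h).
$$
Then $c$ is bounded, and $u'$ is a mild solution on $(0,T]$ of
\begin{equation}\label{lin}
u''=(H+c)u'+\eta,\qquad c\leq\kappa,\qquad|\eta|\leq\kappa(u+h).
\end{equation}

\step2 \emph{Reduction to an a priori bound.} Define $K(\theta,q)$ by \eqref{K} with $U=u(T)$. The equivalence \eqref{fix} holds with the same proof.

For $q$ in a bounded set, \eqref{ueq} and \eqref{lin} show that $u(T)$ and $u'(T)$ differ by $O(\varepsilon)$ in $L^\infty$ from $P_\varepsilon u(T-\varepsilon)$ and $P_\varepsilon u'(T-\varepsilon)$. So $U$ and $HU=u'(T)-G(T,U)$ range over a precompact subset of $L^\infty$. By Gronwall's lemma, $U\in L^\infty$ depends continuously on $(\theta,q)$. Since $L$ is closed, precompactness gives the same for $HU$. Thus $K$ is continuous and compact.

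By \eqref{half}, applied after normalizing $u_0$, we have $\|K(0,q)\|_\infty\leq\frac12\|q\|_\infty+C$. So $\mathrm{Id}-K(0,\cdot)$ has Leray--Schauder degree $1$ on all large balls. By homotopy invariance, it suffices to bound $M=\|q\|_\infty$ for all pairs $(\theta,q)$ with $u(T)=1$.

Fix such a pair. Let $0<s\leq T/4$ and
$$
N=1+2Ms+b(s).
$$
\emph{From now on, constants are independent of $\theta$, $q$ and $s$.}

\step3 \emph{The top eigenvalue satisfies $\lambda\leq CN$.} There is $\kappa_1$ such that $G(t,w)\geq-\kappa_1w$ for $0\leq w\leq2$. The function
$$
\frac{e^{-Ms}}{1+\|u_0\|_\infty}\,e^{t(H-\kappa_1)}u_0
$$
is at most $1$ on $[0,s]$, so it is a subsolution there. By the lower bound on the kernel, $u(s)\geq e^{-C_1N}$.

Suppose that $\lambda\geq\kappa_1$ and $2e^{-(\lambda-\kappa_1)(T-s)}\leq e^{-C_1N}$. Then
$$
2e^{-(\lambda-\kappa_1)(T-t)}\,\varphi/\|\varphi\|_\infty
$$
is a subsolution on $[s,T]$ and lies below $u$ at time $s$. This gives $\|u(T)\|_\infty\geq2$, a contradiction. Hence $\lambda\leq CN$.

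By Lemma \ref{rough}, $e^{tH}$ now has norm at most $e^{CN}$ in $L^\infty$ for $0\leq t\leq T$, and from $L^1(\mu)$ to $L^\infty$ for $s\leq t\leq T$. Since $G\leq\kappa(1+u)$, we conclude that $u\leq e^{CN}$ on $[0,T]$.

\step4 \emph{Two almost conserved quantities.} Let $g_0$ lie between positive constants, with $\int g_0\,d\mu=1$, and solve
$$
-g'=(H+c)g,\qquad g(T)=g_0 .
$$
The solution is bounded and has a positive lower bound. On $[s,T-s]$, both $g'$ and $Lg$ are square integrable in time with values in $L^2(\mu)$. Since $c\leq\kappa$, STEP.3 gives $g\leq e^{CN}$ on that interval.

Set
$$
F(t)=(u,g),\qquad E(t)=(u',g),\qquad D=G(t,u)-cu+2\kappa u .
$$
We have $f\geq h-\kappa u$ and $ur_u\geq r$. Together with the bounds on $u$ and $r_u$, this gives
\begin{equation}\label{D}
0\leq h\leq D\leq e^{CN},\qquad G\leq D+\kappa u .
\end{equation}
Now $F'=(D,g)-2\kappa F$ and $F(T)=1$. Integrating the derivative of $e^{2\kappa t}F$, we obtain
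\begin{equation}\label{F}
0\leq F\leq C,\qquad\int_0^T(D,g)\,dt\leq C .
\end{equation}
By \eqref{lin} and duality, $E'=(\eta,g)$, so that $|E'|\leq\kappa F+\kappa(D,g)$. Therefore
\begin{equation}\label{E}
|E(t)-E(T)|\leq C\qquad(0<t\leq T).
\end{equation}

\step5 \emph{The entropy estimate.} On $[s,T-s]$ let $\Psi=\int ug\log(g/u)\,d\mu$. This function is absolutely continuous. Using $(u,g')=F'-E$, we find for almost every $t$
\begin{equation}\label{Psi}
\Psi'=I(u,g)-2E+F'+\int Dg\log\frac gu\,d\mu-2\kappa\Psi .
\end{equation}
We have $((H-\lambda)u,g)=E-(G,g)-\lambda F$. Lemma \ref{entropy}, together with \eqref{D}, \eqref{F} and $\lambda\leq CN$, yields
$$
I(u,g)-2E\geq2|E|-4(D,g)-CN .
$$

Choose $B=e^{CN}$ larger than $u^2$, $g^2$ and $Du$ on $[s,T-s]$. The inequality $\log z\leq\log B+z/B$, applied to $z=u/g$ and to $z=g/u$, gives
$$
|\Psi|\leq F\log B+1\leq CN,\qquad-\int Dg\log\frac gu\,d\mu\leq CN\,(D,g)+1 .
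$$
Inserting these bounds in \eqref{Psi}, we get
$$
2|E|\leq\Psi'-F'+CN\big(1+(D,g)\big).
$$
Integrate over $[s,T-s]$ and use \eqref{F} and \eqref{E}. The result is $|(u'(T),g_0)|=|E(T)|\leq CN$. The admissible functions $g_0$ are dense among probability densities in $L^1(\mu)$, so $\|u'(T)\|_\infty\leq CN$.

Finally, $u(T)=1$ gives $q=H1=u'(T)-G(T,1)$. Hence
$$
M\leq C_2\big(1+2Ms+b(s)\big)\qquad\mbox{for all } 0<s\leq T/4 .
$$
Taking $s=\min\{T/4,\,1/(4C_2)\}$, we find $M\leq2C_2(1+b(s))$. This is the bound required in STEP.2.
\end{proof}

\end{document}
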